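\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwProg{Procedure}{Procedure}{}{}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sinit}{\sigma_{\mathrm{init}}}
\newcommand{\rk}{\operatorname{rk}}

\title{The Optimal Ratio for Monotone Submodular Maximization with Constant Sensitivity Is $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a monotone submodular function can be maximized under a cardinality constraint $k$ when deleting one element of the ground set may change only $O(1)$ elements of the output, in expectation. For every $\eps>0$, we give a polynomial-time $(1/2-\eps)$-approximation algorithm whose worst-case sensitivity depends only on $\eps$. We also show that the sensitivity of every $(1/2+\eps)$-approximation algorithm tends to infinity with $k$, even on coverage functions and with unlimited computation.
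\end{abstract}

\section{Introduction}
Choosing $k$ elements to maximize a monotone submodular function is a basic model for coverage, summarization and placement problems, and the greedy algorithm solves it within a factor $1-1/e$~\cite{NWF}. The greedy solution is fragile, however. Removing a single element can reorder all the marginal gains and lead to a disjoint solution. This matters whenever the solution itself is costly to change, as with a list shown to a user or a set of installed devices.

The \emph{(worst-case) sensitivity} of an algorithm measures this effect. It is the largest earth mover's distance between the outputs before and after the deletion of one element, and it is never more than $2k$. McMeel and Yoshida~\cite{MY} proved that a sequential algorithm which selects elements according to the ranks of their marginal gains either has no constant approximation ratio or has sensitivity $\Omega(k)$. They left open what happens outside this class, and asked whether any constant-factor algorithm has sensitivity $o(k)$.

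In this work we place no restriction on the form of the algorithm, and we locate the approximation ratio at which constant sensitivity becomes impossible.

\subsection{Our Contributions}
Our first result (Theorem~\ref{thm:upper}) is a randomized polynomial-time $(1/2-\eps)$-approximation algorithm with sensitivity $O_\eps(1)$. The bound does not depend on $k$, on the size of the ground set, or on the curvature or range of the function. In particular, the question of~\cite{MY} has a positive answer. The dependence on $\eps$ is doubly exponential, and we have not tried to optimize it.

The algorithm is a fractional threshold algorithm. Every element starts with a tiny weight, which grows by a large factor $K$ in each round for as long as its marginal gain stays above a threshold. We test the marginal gain averaged over the whole of the coming round. By the symmetry of the Hessian, the disturbance that one element then causes to the others is at most $O_\eps(1/\ln K)$ times the decrease of its own normalized marginal gain, so disturbances die out. The price is that each round overshoots, and most of the sampled mass may be of low value. We therefore discard the excess at random times and let the elements that it suppressed restart. A small random fraction of the excess is kept, which is enough to preserve stability.

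Our second result (Theorem~\ref{thm:lower}) is that $1/2$ is optimal. Every $(1/2+\eps)$-approximation algorithm has sensitivity $\Omega_\eps(\log^{(d)}k)$, where $\log^{(d)}$ is the $d$-fold iterated logarithm and $d=O(\eps^{-2})$. The hard instances are coverage functions whose elements lie in $d$ layers. To beat $1/2$, an algorithm must select elements that agree with certain hidden labels. Each label matters to many elements of a good solution, but all information about it can be erased by deleting far fewer elements.

\subsection{Related Work}
The study of sensitivity began with the average-case notion of Varma and Yoshida~\cite{VY}, and Yoshida and Zhou~\cite{YZ} considered the worst-case notion for matchings. Lower bounds for general approximation algorithms have been derived from PCPs and locally testable codes~\cite{FY,FHY,YZh}. The closest work to ours is~\cite{MY}. Its upper bound requires $k$ to be linear in the size of the ground set, and is constant only for curvature $O(1/k)$.

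A related line of work concerns \emph{consistent} algorithms~\cite{DFL24}, which maintain a solution along a sequence of updates and make $O(1)$ changes per update. For insertions only, D\"utting et al.~\cite{DFL25} showed that the best ratio is $2/3$ in general and $3/4$ for coverage functions, and Fu, Zhang and Tao~\cite{FZT} showed that it is $2-\sqrt2$ with polynomially many queries. Their hard instances turn on the arrival of one element and so also restrict sensitivity, but only above these ratios. With both insertions and deletions, D\"utting et al.~\cite{DFL26} obtain $1/2-\eps$. A consistent algorithm may spread a large change over many updates, so its solution depends on the history, and these algorithms give no bound on sensitivity. Theorem~\ref{thm:upper} reaches the ratio of~\cite{DFL26} with an output distribution that depends only on the current ground set. Theorem~\ref{thm:lower} shows that the ratios of~\cite{DFL25,FZT} cannot be reached in this way.

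We use several known ideas. The two-case analysis of a threshold that yields $1/2$ is from Badanidiyuru et al.~\cite{BMKK}, and pruning against a sample is from Kumar et al.~\cite{KMVV}. Our truncation of the function is Edmonds' polymatroid rank formula~\cite{Edm}. Averaged gradients appear, for a different purpose, in non-oblivious local search~\cite{FW}. The analysis of random greedy independent sets by Censor-Hillel, Haramaty and Karnin~\cite{CHK} is a model for bounding a cascade of changes by a constant. In the lower bound, the set system inside a single cell is adapted from the one that Feldman, Norouzi-Fard, Svensson and Zenklusen~\cite{FNSZ} built for their streaming lower bound of $1/2$. The way the cells are tied together is new, and was suggested by the fact that the Lipschitz constant of an approximate maximizer must grow with the number of options~\cite{EMMZ}.

\subsection{Organization}
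Section~\ref{sec:pre} fixes notation. Section~\ref{sec:filter} analyzes the basic filtering process, and Section~\ref{sec:upper} builds the algorithm from it. Section~\ref{sec:lower}, which can be read directly after Section~\ref{sec:pre}, proves the lower bound. Section~\ref{sec:conclusion} lists open questions. Two technical proofs and the polynomial-time implementation are in the appendices.

\section{Preliminaries}\label{sec:pre}
We write $[m]=\{1,\ldots,m\}$. The ground set is $E$, and $n=|E|$. For vectors in $\R^E$, inequalities, products, maxima, absolute values and scalar functions act coordinatewise. We write $\|x\|$ for the $\ell_1$-norm, $x(A)=\sum_{j\in A}x(j)$, and $1_A$ for the indicator vector of $A$.

\subsection{Submodular Functions}
Let $f\colon 2^E\to\R_+$ and write $f(j\mid S)=f(S\cup\{j\})-f(S)$. The function is \emph{monotone submodular} if $f(j\mid S)$ is non-negative and non-increasing in $S$. We assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ only makes approximation harder. Let $\OPT=\max_{|S|\le k}f(S)$. An \emph{$\alpha$-approximation algorithm} always returns a set $S$ with $|S|\le k$, and satisfies $\E f(S)\ge\alpha\,\OPT$. A \emph{coverage function} assigns a subset of a finite universe to each element, and $f(S)$ is the fraction of the universe covered by $S$.

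If a random subset $A'$ of $A$ contains each element with probability at least $\alpha$, then
\begin{equation}\label{eq:sample}
\E f(A')\ge\alpha f(A).
\end{equation}
To see this, order $A$ and bound $f(A')$ from below by the sum, over $j\in A'$, of the marginal gain of $j$ with respect to all its predecessors in $A$. In particular, $f(S)\le\max\{1,|S|/k\}\OPT$ for every $S$.

For $x\in\R_+^E$, let $\mathrm{Poi}(x)$ be a vector of independent Poisson variables with means $x(j)$. Let $S(x)$ be its support, and let $\hat f(x)=\E f(S(x))$. Then
\begin{equation}\label{eq:fhat}
\hat f(x+y)\le\hat f(x)+\hat f(y),\qquad \hat f(x)\le(1+\|x\|/k)\OPT.
\end{equation}
To limit the influence of a single element, we work with a truncation of $f$.

\begin{definition}[Truncation]
For a \emph{scale} $\sigma>0$, $\nu\in\mathbb{Z}_+^E$ and $x\in\R_+^E$, let
\[
\Phi_\sigma(\nu)=\min_{A\subseteq E}\Bigl\{\frac{f(A)}{\sigma}+\nu(E\setminus A)\Bigr\},\qquad
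F_\sigma(x)=\E\,\Phi_\sigma(\mathrm{Poi}(x)),\qquad g^\sigma=\nabla F_\sigma .
\]
\end{definition}

The following properties are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:trunc}
\begin{enumerate}
\item[(a)] $F_\sigma$ is smooth, $F_\sigma(0)=0$, $0\le g^\sigma\le 1_E$, and all second partial derivatives of $F_\sigma$ are non-positive. Moreover, $g^\sigma(x)$ is non-increasing in $\sigma$.
\item[(b)] $\sigma F_\sigma(x)\le\hat f(x)$. If $\sigma\ge\OPT/k$, then $\hat f(x)\le\sigma F_\sigma(x)+\OPT$.
\item[(c)] $g_j^\sigma(x)\ge\E\min\{1,f(j\mid S(x))/\sigma\}$ for every $j\in E$.
\end{enumerate}
\end{lemma}

By (a), for $x,y\ge0$ the difference $F_\sigma(x+y)-F_\sigma(x)$ is non-increasing in $\sigma$, and
\begin{equation}\label{eq:concave}
\langle g^\sigma(x+y),y\rangle\le F_\sigma(x+y)-F_\sigma(x)\le\langle g^\sigma(x),y\rangle .
\end{equation}

\subsection{Sensitivity}
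Let $f^{\setminus e}$ be the restriction of $f$ to subsets of $E\setminus\{e\}$. The \emph{earth mover's distance} $d_{\mathrm{EM}}$ between two random sets is the minimum of $\E|S\bigtriangleup S'|$ over their couplings. It satisfies the triangle inequality.

\begin{definition}[\cite{MY}]
The \emph{sensitivity} of a randomized algorithm $\mathcal A$ on $f$ is $\max_{e\in E}d_{\mathrm{EM}}(\mathcal A(f),\mathcal A(f^{\setminus e}))$, where both runs use the same $k$.
\end{definition}

The minimum defining $\Phi_\sigma(\nu)$ is attained inside the support of $\nu$. So when $x(e)=0$, the quantities $F_\sigma(x)$ and $g_j^\sigma(x)$ for $j\ne e$ are the same for $f$ and for $f^{\setminus e}$. For the processes below, deleting $e$ is therefore the same as giving $e$ initial weight zero.

\section{Filtering with Lookahead: A Warm-up}\label{sec:filter}
In this section and the next, we fix $\eps\in(0,1/10]$ and put
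\[
K=\lceil \exp(63/\eps^2)\rceil,\qquad
\varphi_\theta(a)=\min\bigl\{1,\max\{0,(a-\theta)/\eps^2\}\bigr\}.
\]
Thus $\varphi_\theta$ rises linearly from $0$ at $\theta$ to $1$ at $\theta+\eps^2$.

\begin{definition}[Filter]
Given a threshold $\theta>0$, scales $\sigma_0\le\sigma_1\le\cdots$, a \emph{sample} $x_0\in\R_+^E$ and \emph{weights} $w_0\in\R_+^E$, round $r=0,1,\ldots$ of the \emph{filter} computes
\begin{gather*}
a_r=\frac1{\ln K}\int_1^K g^{\sigma_r}(x_r+\rho w_r)\,\frac{d\rho}{\rho},\qquad
\ell_r=w_r\,\varphi_\theta(a_r),\\
x_{r+1}=x_r+Kw_r,\qquad w_{r+1}=K\ell_r .
\end{gather*}
We call $a_r$ the \emph{score} and $\ell_r$ the \emph{accepted mass} of the round.
\end{definition}

The score is an average of gradients, so Lemma~\ref{lem:trunc}(a) gives
\begin{equation}\label{eq:scores}
g^{\sigma_r}(x_r+w_r)\ge a_r\ge g^{\sigma_r}(x_{r+1})\ge a_{r+1}.
\end{equation}
We have $a_r>\theta$ on the support of $\ell_r$. Together with \eqref{eq:concave} and \eqref{eq:scores}, this shows that accepted mass is valuable:
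\begin{equation}\label{eq:gain}
F_\sigma(z+\ell)-F_\sigma(z)\ge\theta\|\ell\|\qquad\text{if } 0\le z\le x_r,\quad 0\le\ell\le\ell_r,\quad \sigma\le\sigma_r .
\end{equation}

To study stability, we fix the scales and let $x_0$ and $w_0$ be Lipschitz functions of a parameter $\lambda\in[0,1]$. Every quantity computed from them is then Lipschitz in $\lambda$. Only finitely many such quantities will be involved, so all of them are differentiable at almost every $\lambda$. We work at such a point and denote derivatives by dots.

\begin{lemma}\label{lem:round}
Let $d_r=g^{\sigma_r}(x_r)-g^{\sigma_r}(x_{r+1})\ge0$. Then
\[
\langle w_r,|\dot a_r|\rangle\le\frac1{\ln K}\bigl\langle|\dot x_r|+|\dot w_r|,\,d_r\bigr\rangle .
\]
\end{lemma}
\begin{proof}
We drop the index $r$ and the scale. Let $\mathcal H(\rho)$ be the Hessian of $F$ at $x+\rho w$. Since $\rho\ge1$,
\[
|\dot a(i)|\le\frac1{\ln K}\int_1^K\sum_j|\mathcal H_{ij}(\rho)|\,\bigl(|\dot x(j)|+|\dot w(j)|\bigr)\,d\rho .
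\]
The Hessian is symmetric and has non-positive entries, so $\sum_i w(i)|\mathcal H_{ij}(\rho)|=-\frac{d}{d\rho}g_j(x+\rho w)$. The integral of this over $[1,K]$ is $g_j(x+w)-g_j(x+Kw)\le d(j)$.
\end{proof}

The next lemma follows a perturbation through many rounds. One should think of $u$ as a perturbation of the weights, of $v$ as an older perturbation that survives only in the sample, and of $b_r$ as the perturbation created in round $r$.

\begin{lemma}\label{lem:run}
Suppose that $|\dot w_0|\le tu$ and $|\dot x_0|\le4t(u+v)$, where $t>0$ and $u,v\in\R_+^E$. Let
\[
b_r=\frac{w_r|\dot a_r|}{\eps^2tK^r},\qquad B_R=\sum_{r<R}b_r,\qquad D_R=\sum_{r<R}d_r .
\]
Then for every $R\ge0$ we have $D_R\le1_E$ and
\begin{gather}
|\dot w_R|\le tK^R(u+B_R),\qquad|\dot x_R-\dot x_0|\le2tK^R(u+B_R),\label{eq:run1}\\
\|B_R\|\le\tfrac18\bigl(\langle u,D_R\rangle+\|v\|\bigr).\label{eq:run2}
\end{gather}
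\end{lemma}
\begin{proof}
As $g^{\sigma_{r+1}}\le g^{\sigma_r}$, the sum $D_R$ is at most $g^{\sigma_0}(x_0)\le1_E$. Next, $|\dot w_{r+1}|\le K|\dot w_r|+tK^{r+1}b_r$, which gives the first bound in \eqref{eq:run1} by induction. The second follows from $x_R-x_0=K\sum_{r<R}w_r$. Hence $|\dot x_r|+|\dot w_r|\le7tK^r(u+v+B_r)$, and for $r<R$ Lemma~\ref{lem:round} yields
\[
\|b_r\|\le\frac7{\eps^2\ln K}\langle u+v+B_r,d_r\rangle\le\frac19\langle u+v+B_R,d_r\rangle .
\]
Summing over $r<R$ gives $9\|B_R\|\le\langle u,D_R\rangle+\|v\|+\|B_R\|$.
\end{proof}

With $u=1_{\{e\}}$ and $v=0$, the lemma says that the effect of $e$ on the whole process is comparable to the largest possible weight of one element, however many rounds are run. The filter alone gives a poor approximation, though. Rejected elements have small marginal gains with respect to the sample, but the sample can be about $K^2$ times larger than the accepted mass.

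\section{Algorithms with Constant Sensitivity}\label{sec:upper}
This section establishes the upper bound.

\begin{theorem}\label{thm:upper}
For every $\eps>0$, there is a randomized $(1/2-\eps)$-approximation algorithm for monotone submodular maximization under a cardinality constraint whose sensitivity is at most $\exp(\exp(O(\eps^{-2})))$ on every input. For fixed $\eps$, it runs in time polynomial in $n$ and $k$, given a value oracle.
\end{theorem}

We first treat a fixed scale, then show how to choose the scale stably, and finally combine the two. We assume here that $F_\sigma$ and the scores can be evaluated exactly; Appendix~\ref{app:time} removes this assumption. Given an integer $N\ge n$, we use the parameters
\[
p=K^{-4},\qquad L=\lceil\log_KN\rceil+K^{10},\qquad T=K^{K^{10}+1},
\]
so that $T/K\le K^L/N\le T$. Only $L$ depends on the input.

\subsection{A Fixed Scale}
The procedure \textsc{Sieve} (Algorithm~\ref{alg:sieve}) runs $L$ rounds of the filter, divided into \emph{epochs} of random length. The accepted mass is collected in $z$. The mass $y$ sampled during an epoch is usually forgotten when the epoch ends, but with probability $p$ the epoch is \emph{kept} and $y$ is added to $h$. An element carries its full weight into the next epoch if it passes the slightly stricter test $\psi=\varphi_{\eps+\eps^2}$. Otherwise it restarts from a smaller weight.

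\begin{algorithm}[t]
\caption{Thresholding at a fixed scale}\label{alg:sieve}
\Procedure{\textup{\textsc{Sieve}}$(f,\sigma,N)$}{
$z\gets0$,\quad $h\gets0$,\quad $w\gets1_E/N$\;
\While{fewer than $L$ rounds have been run}{
Draw $G\ge1$ with $\Pr[G=r]=p(1-p)^{r-1}$, and let $R$ be the minimum of $G$ and the number of remaining rounds\;
Run $R$ rounds of the filter with threshold $\eps$ and constant scale $\sigma$, from $x_0=z+h$ and $w_0=w$\;
$y\gets x_R-x_0$,\quad $z\gets z+\sum_{r<R}\ell_r$\;
With probability $p$, set $h\gets h+y$\;
$w\gets\max\{Kw_{R-1}\psi(a_{R-1}),\ py\}$\;
}
\Return $(z,h)$\;
}
\end{algorithm}

\begin{lemma}\label{lem:sieve}
The output $(z,h)$ of $\textsc{Sieve}(f,\sigma,N)$ has the following properties.
\begin{enumerate}
\item[(a)] $z\le(K^L/N)1_E$, and $F_\sigma(\tilde z)\ge\eps\|\tilde z\|$ whenever $0\le\tilde z\le z$.
\item[(b)] $\E\bigl[\|h\|\cdot1[\|z\|\le k]\bigr]\le k/K$.
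\item[(c)] For each $j\in E$, with probability at least $1-1/K$ we have $g_j^\sigma(z+h)<\eps+2\eps^2$ or $z(j)\ge K$.
\item[(d)] If $(z',h')$ is the output of $\textsc{Sieve}(f^{\setminus e},\sigma,N)$ with the same random choices, then $\E[\|z-z'\|+\|h-h'\|]\le8K^4T$.
\end{enumerate}
\end{lemma}

We prove the four parts in turn. We write $g=g^\sigma$, and define the \emph{time} after $m$ rounds in total to be $t=K^m/N$. A superscript $+$ marks values at the end of the current epoch, so $t^+=K^Rt$. Given the state at the start of an epoch, the filter sequence $(x_r,w_r,a_r)_{r\ge0}$ is deterministic; only $G$ and the decision to keep the epoch are random.

\begin{proof}[Proof of (a)]
By induction, no weight exceeds the current time. Indeed, a round multiplies a weight by at most $K$, and $py\le2pt^+1_E\le t^+1_E$. Summing over the rounds gives the bound on $z$. For the second statement, write $\tilde z=\gamma z$ with $\gamma\in[0,1]^E$. In every round, the total mass accepted so far is coordinatewise at most the current sample. So we may apply \eqref{eq:gain} to each increment $\gamma\ell_r$ and add up.
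\end{proof}

\begin{proof}[Proof of (b)]
In one epoch, $y+Kw_R=Kw+K^2(z^+-z)$. Also $w^+\le w_R+py$, because $\psi\le\varphi_\eps$. Hence $(1-pK)y\le K(w-w^+)+K^2(z^+-z)$. We sum this over the epochs that end with $\|z^+\|\le k$, which form an initial segment. The initial weights have norm at most $1$, so
\[
\sum_{\text{epochs}}\|y\|\cdot1[\|z^+\|\le k]\le2(K+K^2k)\le4K^2k .
\]
Each epoch is kept with probability $p$, independently of its $y$ and $z^+$. The expectation in (b) is thus at most $4pK^2k\le k/K$.
\end{proof}

\begin{proof}[Proof of (c)]
Call a round \emph{low} if $a_r(j)<\eps+2\eps^2$, and call an epoch low if it contains a low round. By \eqref{eq:scores}, the low rounds of an epoch form a suffix of it. If a low epoch is kept, then $z^++h^+\ge x_R$, and so $g_j(z+h)\le a_{R-1}(j)<\eps+2\eps^2$ from then on.

Say that a low epoch is \emph{counted} if no earlier low epoch was kept. Let $\Lambda$ be the sum, over the counted epochs, of $4$ plus the number of low rounds. Condition on the history before an epoch and on the epoch being counted. Its number of low rounds then has mean at most $1/p$, because $G$ is memoryless, and it is kept with probability $p$. At most one counted epoch is kept, so the expected number of counted epochs is at most $1/p$. Therefore $\E\Lambda\le(4+1/p)/p\le2K^8$, and $\Lambda\le2K^9$ with probability at least $1-1/K$.

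Suppose that $\Lambda\le2K^9$ and no low epoch is kept. An epoch that is not low multiplies the weight of $j$ by at least $K^R$. If the first low round of an epoch is $r$, then
\[
w^+(j)\ge pKw_r(j)=K^{r-3}w(j)\ge K^{R-(4+R-r)}w(j),
\]
and the epoch has $R-r$ low rounds. So $w(j)\ge tK^{-\Lambda}$ at the start of every epoch. It follows that a round which is not low, and starts at time $t$, accepts mass at least $tK^{-\Lambda}$ on $j$. One of the last $\Lambda+1$ rounds is not low, and so $z(j)\ge K^{L-1-2\Lambda}/N\ge K$.
\end{proof}

\begin{proof}[Proof of (d)]
Give $e$ the initial weight $\lambda/N$. The two runs correspond to $\lambda=1$ and $\lambda=0$. There are finitely many possible sequences of epoch lengths and keep decisions, and their distribution does not depend on $\lambda$. It therefore suffices to show $\E[\|\dot z\|+\|\dot h\|]\le8K^4T$ for almost every $\lambda$.

We maintain vectors $u,v\ge0$ such that, between epochs,
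\begin{equation}\label{eq:inv}
|\dot w|\le tu,\qquad|\dot z|+|\dot h|\le4t(u+v).
\end{equation}
The first inequality is not required after the last epoch. Initially $u=1_{\{e\}}$ and $v=0$. Given \eqref{eq:inv}, Lemma~\ref{lem:run} applies to the next epoch, and in its notation we set
\[
u^+=u+1[G=R]\,b_{R-1}+2pB_R,\qquad v^+=v/K+B_R .
\]

We check that \eqref{eq:inv} is preserved. By \eqref{eq:run1}, $|\dot y|\le2t^+(u+B_R)$, and the derivative of $\sum_{r<R}\ell_r=\sum_{r=1}^Rw_r/K$ is at most $t^+(u+B_R)$ in absolute value. So
\[
|\dot z^+|+|\dot h^+|\le t^+\Bigl(\frac4K(u+v)+3(u+B_R)\Bigr)\le4t^+(u^++v^+).
\]
For the weights we may assume $G=R$, as otherwise this is the last epoch. If $a_{R-1}(j)\ge\eps+\eps^2$, then \eqref{eq:scores} gives $\varphi_\eps(a_r(j))=1$ for all $r<R$, and so $w_{R-1}(j)=K^{R-1}w(j)$. If not, $\psi(a_{R-1}(j))$ vanishes in a neighborhood of $\lambda$. Thus $Kw_{R-1}\psi(a_{R-1})=K^Rw\,\psi(a_{R-1})$ identically in $\lambda$, and the derivative of this vector is bounded in absolute value by
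\[
K^R|\dot w|+Kw_{R-1}|\dot a_{R-1}|/\eps^2\le t^+(u+b_{R-1}).
\]
Also $p|\dot y|\le t^+(u+2pB_R)$. Both bounds are at most $t^+u^+$, and hence so is $|\dot w^+|$.

Now consider the potential
\[
\Psi=\bigl\langle u,\,1_E+g(z+h)\bigr\rangle+p\|v\| ,
\]
and condition on the state at the start of an epoch. If $m$ rounds remain, then
\[
\E\bigl[1[G=R]\,\|b_{R-1}\|\bigr]=\sum_{r<m}p(1-p)^r\|b_r\|=p\,\E\|B_R\| ,
\]
so $\E\|u^+-u\|=3p\,\E\|B_R\|$. The vector $g(z+h)$ never increases. If the epoch is kept, it decreases by at least $g(x_0)-g(x_R)=D_R$. Using $g\le1_E$, $K\ge8$ and \eqref{eq:run2}, we obtain
\begin{align*}
\E[\Psi^+-\Psi]&\le-p\,\E\langle u,D_R\rangle+6p\,\E\|B_R\|+p\,\E\|B_R\|-\tfrac78p\|v\|\\
&\le-p\,\E\langle u,D_R\rangle+\tfrac78p\bigl(\E\langle u,D_R\rangle+\|v\|\bigr)-\tfrac78p\|v\|\le0 .
\end{align*}
Initially $\Psi\le2$, and there are at most $L$ epochs. So at the end $\E[\|u\|+\|v\|]\le2/p$. The final time is at most $T$, and \eqref{eq:inv} gives $\E[\|\dot z\|+\|\dot h\|]\le8T/p$.
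\end{proof}

\subsection{Finding the Scale}
One deletion can change $\OPT$ by an arbitrary factor, so the scale cannot be set from an estimate of $\OPT$. We instead run the filter once, raising the scale whenever the truncated value of the sample becomes large. The procedure is given in Algorithm~\ref{alg:scale}, where $\kappa=\eps k/16$. It is well defined because $x_{r+1}$ does not depend on $\sigma_r$, and $F_\sigma(x)\to0$ as $\sigma\to\infty$.

\begin{algorithm}[t]
\caption{Choosing the scale}\label{alg:scale}
\Procedure{\textup{\textsc{FindScale}}$(f,k,N,\sinit)$}{
$x_0\gets0$,\quad $w_0\gets1_E/N$,\quad $\sigma_{-1}\gets\sinit$\;
\For{$r=0,\ldots,L+1$}{
Draw $\eta_r$ uniformly from $[\kappa,2\kappa]$\;
Let $\sigma_r$ be the least $\sigma\in\{2^i\sigma_{r-1}:i\ge0\}$ with $F_\sigma(x_r+Kw_r)\le\eta_r$\;
Run round $r$ of the filter with threshold $\eps/4$ and scale $\sigma_r$\;
}
\Return $\sigma^*=\sigma_{L+1}$\;
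}
\end{algorithm}

Each choice of scale is stable, by the following claim, which is proved in Appendix~\ref{app:proofs}.

\begin{claim}\label{clm:quantile}
Fix $\sigma>0$ and let $\eta$ be uniform in $[\kappa,2\kappa]$. Let $i(x)$ be the least $i\ge0$ with $F_{2^i\sigma}(x)\le\eta$. Then the total variation distance between $i(x)$ and $i(x')$ is at most $\|x-x'\|/\kappa$.
\end{claim}

\begin{lemma}\label{lem:scale}
The output $\sigma^*$ of \textsc{FindScale} has the following properties.
\begin{enumerate}
\item[(a)] For the same $N$ and $\sinit>0$, the outputs on $f$ and $f^{\setminus e}$ are at total variation distance at most $K^3T/k$.
\item[(b)] Every output $(z,h)$ of $\textsc{Sieve}(f,\sigma^*,N)$ satisfies $\|z\|\le k/2$.
\item[(c)] If $\sinit\le\OPT/k$, then $\sigma^*\le K^3\,\OPT/k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix any non-decreasing sequence of scales and give $e$ the initial weight $\lambda/N$. Lemma~\ref{lem:run} with $t=1/N$, $u=1_{\{e\}}$ and $v=0$ gives $\|\dot x_r\|\le3K^r/N$. So as long as the two runs have chosen the same scales, their samples satisfy $\|x_r-x_r'\|\le3K^r/N$. We couple the runs round by round using Claim~\ref{clm:quantile}. They disagree at some point with probability at most
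\[
\sum_{r=1}^{L+2}\frac{3K^r}{N\kappa}\le\frac{6K^2T}{\kappa}\le\frac{K^3T}{k}.
\]

(b) Let $x=x_{L+2}$, so that $F_{\sigma^*}(x)\le2\kappa$. By \eqref{eq:gain}, every round satisfies
\begin{equation}\label{eq:ell}
\|\ell_r\|\le\frac4\eps F_{\sigma_r}(\ell_r)\le\frac4\eps F_{\sigma_r}(x_{r+1})\le\frac{8\kappa}{\eps}=\frac k2 .
\end{equation}
Let $W=\{j:g_j^{\sigma^*}(x)>\eps/2\}$. By \eqref{eq:scores}, all scores of an element $j\in W$ exceed $\eps/2\ge\eps/4+\eps^2$, so $\ell_{L+1}(j)=K^{L+1}/N$. Lemma~\ref{lem:sieve}(a) and \eqref{eq:ell} give $z(W)\le|W|K^L/N\le k/(2K)$. For $\tilde z=z\,1_{E\setminus W}$, Lemma~\ref{lem:sieve}(a) and \eqref{eq:concave} give
\[
\eps\|\tilde z\|\le F_{\sigma^*}(x+\tilde z)\le2\kappa+\tfrac\eps2\|\tilde z\| .
\]
So $\|\tilde z\|\le k/4$, and (b) follows.

(c) Let $s=8\,\OPT/(\eps k)$, and let $r_0$ be the number of rounds with $\sigma_r\le s$. Then $F_s(x_{r_0})\le2\kappa$, so $\hat f(x_{r_0})\le2\kappa s+\OPT=2\,\OPT$ by Lemma~\ref{lem:trunc}(b). For $\ell=\sum_{r\ge r_0}\ell_r$, we get from \eqref{eq:gain}, Lemma~\ref{lem:trunc}(b) and \eqref{eq:fhat} that
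\[
\tfrac\eps4\|\ell\|\le F_s(\ell)\le\hat f(\ell)/s\le\tfrac\eps8(k+\|\ell\|),
\]
and so $\|\ell\|\le k$. We also have $\|w_{r_0}\|\le Kk/2$, by \eqref{eq:ell} or, if $r_0=0$, by $\|w_0\|\le1$. Therefore $\|x-x_{r_0}\|\le K\|w_{r_0}\|+K^2\|\ell\|\le2K^2k$, and \eqref{eq:fhat} gives $\hat f(x)\le3K^2\,\OPT$.

If $\sigma^*=\sinit$, there is nothing to prove. Otherwise the scale $\sigma^*/2$ was rejected in some round, so $\kappa<F_{\sigma^*/2}(x)\le2\hat f(x)/\sigma^*$. Hence $\sigma^*\le6K^2\,\OPT/\kappa\le K^3\,\OPT/k$.
\end{proof}

\subsection{Obtaining the Ratio $1/2$}
Algorithm~\ref{alg:main} runs \textsc{Sieve} at a constant number of scales below $\sigma^*$. It finds two consecutive scales between which the accepted mass crosses the budget, and rounds one of the two solutions. Its remaining parameters are
\[
H=\lceil3\eps^{-1}\ln K\rceil,\qquad k'=\lfloor\kappa/(4K^2T)\rfloor .
\]
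We have $H+1\le\eps K$ and $(1-\eps)^H\le K^{-3}$. When $k\ge K^3T$, we also have $k\ge k'\ge k/(K^3T)\ge1$.

\begin{algorithm}[t]
\caption{The complete algorithm}\label{alg:main}
\Procedure{\textup{\textsc{StableThreshold}}$(f,k)$}{
\lIf{$k<K^3T$}{\Return the greedy solution}
Draw $N$ uniformly from $\{n+1,\ldots,n+k\}$ and $J$ uniformly from $[k']$\;
Let $k\sinit$ be the $J$-th largest of the values $f(\{j\})$, or $0$ if $J>n$\;
\lIf{$\sinit=0$}{\Return $\{j:f(\{j\})>0\}$}
$\sigma^*\gets\textsc{FindScale}(f,k,N,\sinit)$\;
\lFor{$i=0,\ldots,H$}{$(z^i,h^i)\gets\textsc{Sieve}(f,(1-\eps)^i\sigma^*,N)$}
Draw $\eta$ uniformly from $[(1-\eps)k,k]$\;
Let $I$ be the least $i$ with $\|z^i\|>\eta$, or $H+1$ if there is none\;
$x^{\mathrm{hi}}\gets z^{I-1}+h^{I-1}$\;
$x^{\mathrm{lo}}\gets\min\{1,k/\|z^I\|\}\,z^I$, or $0$ if $I=H+1$\;
Let $x$ be $x^{\mathrm{hi}}$ or $x^{\mathrm{lo}}$ with probability $1/2$ each, and draw $S=S(x)$\;
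\Return the first $\min\{k,|S|\}$ elements of $S$ in a uniformly random order of $E$\;
}
\end{algorithm}

By Lemma~\ref{lem:scale}(b) we always have $I\ge1$, so the algorithm is well defined. If $k<K^3T$, it has ratio $1-1/e$~\cite{NWF} and sensitivity at most $2K^3T$. We assume $k\ge K^3T$ from now on.

\begin{lemma}\label{lem:approx}
\textsc{StableThreshold} is a $(1/2-8\eps)$-approximation algorithm.
\end{lemma}
\begin{proof}
If $\sinit=0$, the output has fewer than $J\le k$ elements and is optimal. Otherwise $0<\sinit\le\OPT/k$, and we condition on $N$, $\sinit$ and $\sigma^*$. Let $\sigma=(1-\eps)^{I-1}\sigma^*$ and $\tau=\eps\sigma k$.

We start with $x^{\mathrm{hi}}$. Let $O$ be an optimal set, and let $Z$ consist of those $j\in O$ for which the event of Lemma~\ref{lem:sieve}(c) fails in at least one of the calls to \textsc{Sieve}. Each element lies in $Z$ with probability at most $(H+1)/K\le\eps$. Put $S=S(x^{\mathrm{hi}})$. Conditioned on $\eta$ and the outputs of \textsc{Sieve}, every $j\in O\setminus Z$ satisfies
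\[
\E\min\{1,f(j\mid S)/\sigma\}\le\eps+2\eps^2,
\]
either by Lemma~\ref{lem:trunc}(c) or because $\Pr[j\notin S]\le \exp(-K)$. Hence the set $O'=\{j\in O\setminus Z:f(j\mid S)<\sigma\}$ contains each element of $O$ with probability at least $1-3\eps$. We take expectations in $f(O')\le f(S)+\sum_{j\in O'}f(j\mid S)$ and apply \eqref{eq:sample}, which gives
\begin{equation}\label{eq:hi}
(1-3\eps)\OPT\le\E\hat f(x^{\mathrm{hi}})+(1+2\eps)\E\tau .
\end{equation}

We turn to $x^{\mathrm{lo}}$. If $I\le H$, then $(1-\eps)k\le\|x^{\mathrm{lo}}\|\le k$. Lemmas~\ref{lem:sieve}(a) and~\ref{lem:trunc}(b), at scale $(1-\eps)\sigma$, give $\hat f(x^{\mathrm{lo}})\ge(1-\eps)^2\tau$. Since $\hat f(x^{\mathrm{lo}})\le2\,\OPT$ and $1+2\eps\le(1+5\eps)(1-\eps)^2$, we get
\[
(1+2\eps)\tau\le\hat f(x^{\mathrm{lo}})+10\eps\,\OPT .
\]
If $I=H+1$, then $\tau\le\eps\,\OPT$ by Lemma~\ref{lem:scale}(c), and the same inequality holds. Together with \eqref{eq:hi}, this shows $\E[\hat f(x^{\mathrm{hi}})+\hat f(x^{\mathrm{lo}})]\ge(1-13\eps)\OPT$.

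It remains to account for the last line of the algorithm. If $|S|>k$, then by \eqref{eq:sample} it loses at most $(1-k/|S|)f(S)\le(|S|-k)\OPT/k$ in expectation. A Poisson variable $X$ with mean at most $k$ satisfies $\E\max\{0,X-k\}\le\sqrt k\le\eps k$. Both $x^{\mathrm{lo}}$ and $z^{I-1}$ have norm at most $k$, and Lemma~\ref{lem:sieve}(b) gives $\E\|h^{I-1}\|\le(H+1)k/K\le\eps k$. So the loss is at most $\eps\,\OPT$ for $x^{\mathrm{lo}}$ and $2\eps\,\OPT$ for $x^{\mathrm{hi}}$. The output has expected value at least $(1-16\eps)\OPT/2$.
\end{proof}

\begin{lemma}\label{lem:sens}
\textsc{StableThreshold} has sensitivity at most $K^6T$.
\end{lemma}
\begin{proof}
We couple the runs on $f$ and $f^{\setminus e}$, and mark the second run with primes. The two values of $N$ can be made equal except with probability $1/k$. The multisets of the $k'$ largest singleton values differ in at most one entry, so the values of $\sinit$ can be made equal except with probability $1/k'\le K^3T/k$. If both are zero, the outputs differ at most in $e$. Otherwise, by Lemma~\ref{lem:scale}(a), the values of $\sigma^*$ can be made equal except with probability $K^3T/k$.

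Condition on all three agreements, and use the same random choices from there on. By Lemma~\ref{lem:sieve}(d), the quantity
\[
\Delta=\sum_{i=0}^H\bigl(\|z^i-(z^i)'\|+\|h^i-(h^i)'\|\bigr)
\]
has mean at most $8\eps K^5T$. The indices $I$ and $I'$ differ only if $\eta$ separates $\|z^i\|$ from $\|(z^i)'\|$ for some $i$. This has probability at most $\E\Delta/(\eps k)\le8K^5T/k$.

If $I=I'$, then $\|x-x'\|\le2\Delta$, because radial projection onto a ball is $2$-Lipschitz in any norm. We realize $S(x)$ as $\{j:\xi_j<x(j)\}$, with shared independent exponential variables $\xi_j$ of mean $1$. Then $\E|S(x)\bigtriangleup S(x')|\le\|x-x'\|$. Passing to the first $k$ elements in a shared order at most doubles the symmetric difference.

When any of the agreements fails, the outputs differ in at most $2k$ elements. The expected difference is therefore at most
\[
1+2\bigl(1+2K^3T+8K^5T\bigr)+32\eps K^5T\le K^6T .\qedhere
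\]
\end{proof}

Since $K^6T=\exp(\exp(O(\eps^{-2})))$, Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:approx}, \ref{lem:sens} and~\ref{lem:time}, applied with $\eps/9$ in place of $\eps$.

\section{General Hardness Results}\label{sec:lower}
We now show that no algorithm improves on the ratio of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1/2]$ there is $d=O(\eps^{-2})$ such that the following holds for all sufficiently large $k$. Every randomized $(1/2+\eps)$-approximation algorithm for coverage functions under the cardinality constraint $k$ has sensitivity $\Omega_\eps(\log^{(d)}k)$ on some coverage function, regardless of its running time.
\end{theorem}

\subsection{The Hard Instances}
Fix an integer $d\ge2$ and a number $s\ge1$, and let $Q=d^2$. Put $m_1=1$ and $n_1=0$. For $t=2,\ldots,d$, let
\[
n_t=\sum_{i<t}m_iQ^{m_i},\qquad m_t=\text{the least power of two that is at least }d^2sn_t .
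\]
Suppose that $k\ge d^2m_d$, and let $M=m_d\lfloor k/(dm_d)\rfloor$. Then every $m_t$ divides $M$, and $dM\le k\le(d+1)M$.

The universe is $[M]\times\Omega$, where $\Omega=\prod_{t\in[d]}\prod_{a\in[Q]}[(2t+1)m_t]$ carries the uniform measure. We call $c\in[M]$ a \emph{cell}. An instance is specified by \emph{labels} $\zeta_t(c)\in[Q]$, one for each $t\in[d]$ and each cell $c$. We define
\begin{align*}
U_t(c)&=\{\omega\in\Omega:\omega_{i,\zeta_i(c)}>m_i\text{ for all }i>t\}&&(0\le t\le d),\\
X_{t,a,r}(c)&=\{\omega\in U_t(c):\omega_{t,a}=r\}&&(t\in[d],\ a\in[Q],\ r\in[m_t]).
\end{align*}
The \emph{piece} $X_{t,a,r}(c)$ is \emph{correct} if $a=\zeta_t(c)$. As a set, it depends only on the labels $\zeta_i(c)$ with $i>t$. For each $t$, the $m_t$ correct pieces partition $C_t(c)=U_t(c)\setminus U_{t-1}(c)$, which has measure
\begin{equation}\label{eq:mu}
\mu_t=\frac1{2t+1}\prod_{i=t+1}^d\frac{2i}{2i+1}\ge\frac1{2t+1}\prod_{i=t+1}^d\sqrt{\frac{2i-1}{2i+1}}=\frac1{\sqrt{(2t+1)(2d+1)}} .
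\end{equation}

For each $t\in[d]$, partition the cells into \emph{blocks} of size $m_t$. An element of \emph{layer} $t$ is a tuple $(t,P,r,\alpha)$, where $P$ is one of these blocks, $r\in[m_t]$, and $\alpha\in[Q]^P$ is a guess for the labels on the block. It covers
\[
\bigcup_{c\in P}\{c\}\times X_{t,\alpha(c),r}(c).
\]
We say that the element \emph{meets} the cells of $P$, and that it is \emph{correct at} $c\in P$ if $\alpha(c)=\zeta_t(c)$. The ground set consists of all such tuples and does not depend on $\zeta$. Let $f_\zeta$ be the resulting coverage function.

Each layer has $M$ elements that are correct at every cell they meet. Together these $dM\le k$ elements cover everything except the sets $\{c\}\times U_0(c)$. Hence
\begin{equation}\label{eq:opt}
\OPT\ge1-\prod_{i=1}^d\frac{2i}{2i+1}\ge1-\prod_{i=1}^d\sqrt{\frac{i}{i+1}}=1-\frac1{\sqrt{d+1}} .
\end{equation}

\subsection{Sensitivity Analysis}
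For a set $S$ of elements, let $m_ty_t(c)$ be the number of its elements in layer $t$ that meet $c$, and let $\Gamma_t(c)$ be the number of these that are correct at $c$. Note that $\sum_{c,t}y_t(c)=|S|$. The first claim says that incorrect pieces cover only about half of the universe. The second says that a stable algorithm selects few correct pieces. The constants in the $O(\cdot)$ notation are absolute.

\begin{claim}\label{clm:value}
For every $\zeta$ and every $S$ with $|S|\le k$,
\[
f_\zeta(S)\le\frac12+O\Bigl(\frac{\log d}d\Bigr)+\frac1M\sum_{c,t}\frac{\Gamma_t(c)}{m_t}.
\]
\end{claim}
\begin{proof}
A piece of layer $t$ has measure at most $1/m_t$, so the last term accounts for the correct pieces. We bound from below the fraction of the universe that avoids all incorrect pieces of $S$.

Let $\omega$ be uniform in $C_t(c)$. No piece of a layer $i<t$ contains $\omega$, since such pieces lie in $U_{t-1}(c)$. The coordinates $\omega_{i,a}$ with $a\ne\zeta_i(c)$ are still independent and uniform. Suppose that $S$ contributes $q\le m_i$ distinct pieces $X_{i,a,r}(c)$ for one such pair $(i,a)$ with $i\ge t$. Then $\omega$ avoids them with probability
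\[
1-\frac q{(2i+1)m_i}\ge\exp\Bigl(-\frac q{2im_i}\Bigr),
\]
where we used $1-x\ge \exp(-x/(1-x))$. So $\omega$ avoids all incorrect pieces with probability at least $\exp(-Y_t(c))$, where $Y_t(c)=\sum_{i\ge t}y_i(c)/(2i)$. We have $\sum_{c,t}Y_t(c)=|S|/2\le(d+1)M/2$. By the inequality of arithmetic and geometric means,
\[
\frac1M\sum_{c,t}\mu_t\exp(-Y_t(c))\ge d\Bigl(\prod_{t=1}^d\mu_t\Bigr)^{1/d}\exp\Bigl(-\frac{d+1}{2d}\Bigr).
\]
Finally, \eqref{eq:mu}, the bound $\prod_t(2t+1)\le2^d(d+1)!$ and Stirling's formula give
\[
\Bigl(\prod_{t=1}^d\mu_t\Bigr)^{1/d}\ge\frac{\exp(1/2)}{2d}\Bigl(1-O\Bigl(\frac{\log d}d\Bigr)\Bigr).
\]
The fraction that avoids the incorrect pieces is therefore at least $1/2-O(\log d/d)$.
\end{proof}

\begin{claim}\label{clm:blind}
Let $\mathcal A$ have sensitivity at most $s$ on every coverage function. Choose the labels independently and uniformly, and let $S=\mathcal A(f_\zeta)$. Then for all $t$ and $c$,
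\[
\E\,\Gamma_t(c)\le\frac{m_t\,\E y_t(c)}Q+2sn_t .
\]
\end{claim}
\begin{proof}
Exactly $n_t$ elements of the layers $i<t$ meet $c$. Delete them, and let $S^-$ be the output of $\mathcal A$ on the remaining function. Restrictions of coverage functions are coverage functions. So by the triangle inequality, for every $\zeta$ we can couple $S$ and $S^-$ with $\E|S\bigtriangleup S^-|\le sn_t$.

None of the sets covered by the remaining elements depends on $\zeta_t(c)$, and so $S^-$ is independent of this label. In expectation, then, a $1/Q$ fraction of the layer-$t$ elements of $S^-$ that meet $c$ are correct at $c$. Replacing $S^-$ by $S$ changes each of these two counts by at most $sn_t$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\mathcal A$ has sensitivity at most $s$ on every coverage function, where $s\ge1$, and that $k\ge d^2m_d$. For random labels, the two claims give
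\[
\E f_\zeta(S)\le\frac12+O\Bigl(\frac{\log d}d\Bigr)+\frac k{MQ}+\sum_{t=1}^d\frac{2sn_t}{m_t}=\frac12+O\Bigl(\frac{\log d}d\Bigr).
\]
By \eqref{eq:opt}, the ratio of $\mathcal A$ on some $f_\zeta$ is at most $1/2+O(d^{-1/2})$. For a suitable $d=O(\eps^{-2})$, this is less than $1/2+\eps$. So a $(1/2+\eps)$-approximation algorithm must have $k<d^2m_d$.

It remains to bound $m_d$ in terms of $s$. We have $m_2\le2d^4s$. For $t\ge2$ we have $s\le m_t$, and so $m_{t+1}\le2d^3m_t^2Q^{m_t}\le2^{\gamma m_t}$ for some $\gamma\ge d^2$ that depends only on $d$. This implies $2\gamma m_{t+1}\le2^{2\gamma m_t}$. As $k<2\gamma m_d$, taking binary logarithms $d-2$ times gives
\[
\log^{(d-2)}k\le2\gamma m_2\le4\gamma d^4s .
\]
For large $k$ this rules out $s=1$, and shows that $s=\Omega_\eps(\log^{(d)}k)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Constant sensitivity is possible at every approximation ratio below $1/2$ and at no ratio above it. We do not know what happens at exactly $1/2$, or whether the sensitivity at ratio $1/2-\eps$ can be made polynomial in $1/\eps$.

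Above $1/2$, our lower bound grows very slowly with $k$, and the true rate at ratio $1/2+\eps$ remains open. It would also be interesting to find the threshold for constant sensitivity as a function of the curvature $c$. Selecting the $k$ largest singletons shows that it is at least $1-c$, and Theorem~\ref{thm:upper} shows that it is at least $1/2$.

\appendix
\section{Deferred Proofs}\label{app:proofs}
\subsection{Lemma~\ref{lem:trunc}}
\begin{proof}
(a) For $y\in\R_+^E$, let $\rk(y)=\min_A\{f(A)+y(E\setminus A)\}$, so that $\Phi_\sigma(\nu)=\rk(\sigma\nu)/\sigma$. The function $\rk$ is concave, non-decreasing and $1$-Lipschitz in each coordinate, and $\rk(0)=0$. For any $y,y'$ and $A,A'$, checking each coordinate shows that
\[
y(E\setminus A)+y'(E\setminus A')\ge(y\vee y')\bigl(E\setminus(A\cup A')\bigr)+(y\wedge y')\bigl(E\setminus(A\cap A')\bigr).
\]
With the submodularity of $f$, this gives $\rk(y)+\rk(y')\ge\rk(y\vee y')+\rk(y\wedge y')$. Consequently, the quotient $(\rk(y+\delta1_{\{j\}})-\rk(y))/\delta$ is non-increasing in $y(i)$ for $i\ne j$. By concavity it is also non-increasing in $y(j)$ and in $\delta>0$. Taking $y=\sigma\nu$ and $\delta=\sigma$, we see that $\Phi_\sigma(\nu+1_{\{j\}})-\Phi_\sigma(\nu)$ lies in $[0,1]$ and is non-increasing in both $\nu$ and $\sigma$.

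The function $\Phi_\sigma$ is bounded, so the Poisson series for $F_\sigma$ can be differentiated termwise. This gives $g^\sigma_j(x)=\E[\Phi_\sigma(\nu+1_{\{j\}})-\Phi_\sigma(\nu)]$ with $\nu=\mathrm{Poi}(x)$. In the same way, second derivatives are expected second differences. Part (a) follows.

(b) Let $S$ be the support of $\nu$. The choice $A=S$ gives $\sigma\Phi_\sigma(\nu)\le f(S)$. If $A$ is a minimizer and $\sigma\ge\OPT/k$, then
\[
f(S)\le f(A)+f(S\setminus A)\le f(A)+\Bigl(1+\frac{\nu(E\setminus A)}k\Bigr)\OPT\le\sigma\Phi_\sigma(\nu)+\OPT .
\]
Now take expectations.

(c) Let $S$ be the support of $\nu$, and let $A$ be a minimizer for $\nu+1_{\{j\}}$. If $j\notin A$, then using $A$ for $\nu$ shows that $\Phi_\sigma(\nu+1_{\{j\}})-\Phi_\sigma(\nu)\ge1$. If $j\in A$, then using $A\cap S$ for $\nu$ shows that this difference is at least
\[
\frac{f(A)-f(A\cap S)}\sigma\ge\frac{f(A\cup S)-f(S)}\sigma\ge\frac{f(j\mid S)}\sigma .\qedhere
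\]
\end{proof}

\subsection{Claim~\ref{clm:quantile}}
\begin{proof}
By passing through $x\wedge x'$, we may assume $x\le x'$. Let $\delta=\|x'-x\|$, and assume $\delta<\kappa$, as otherwise there is nothing to prove. Write $V_i=F_{2^i\sigma}(x)$ and $V_i'=F_{2^i\sigma}(x')$ for $i\ge0$, with $V_{-1}=V'_{-1}=\infty$. Then $i(x)=i$ exactly when $\eta\in J_i=[V_i,V_{i-1})$, and these intervals partition the positive reals. Define $J_i'$ in the same way.

By Lemma~\ref{lem:trunc}(a), the numbers $\delta_i=V_i'-V_i$ lie in $[0,\delta]$ and are non-increasing in $i$. Hence $J_i+\delta_i\subseteq J_i'$. So both $\Pr[i(x)=i]$ and $\Pr[i(x')=i]$ are at least the length of $J_i\cap[\kappa,2\kappa-\delta]$ divided by $\kappa$. These lower bounds sum to $1-\delta/\kappa$.
\end{proof}

\section{Polynomial-Time Implementation}\label{app:time}
We assume a value oracle, exact arithmetic, and the ability to sample uniform and Poisson variables.

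\begin{lemma}\label{lem:time}
For fixed $\eps$ and $k\ge K^3T$, there is an algorithm running in time polynomial in $n$ and $k$ whose output is within total variation distance $1/k$ of that of \textsc{StableThreshold}. In particular, it has ratio at least $1/2-9\eps$ and sensitivity at most $K^6T+4$.
\end{lemma}
\begin{proof}
Evaluating $\Phi_\sigma(\nu)$ means minimizing a submodular set function, which takes polynomial time~\cite{Sch}. Each coordinate of a score is the mean of a $[0,1]$-valued difference of two values of $\Phi_\sigma$. We sample it by drawing $\ln\rho$ uniformly from $[0,\ln K]$ and then drawing $\nu=\mathrm{Poi}(x_r+\rho w_r)$. Each value $F_\sigma(x)$ is the mean of a variable between $0$ and $\|\mathrm{Poi}(x)\|$. All coordinates of all vectors stay $O_\eps(1)$ whatever the scores are, because $\varphi_\theta$ takes values in $[0,1]$. By Chebyshev's inequality, $\mathrm{poly}(n,1/\delta)$ samples estimate any of these means within $\delta$, except with probability $\delta$. The implementation uses these estimates in place of the exact values.

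We next bound the number of scales. In \textsc{FindScale}, every coordinate of the sample is at most $2K^2T$. In the definition of $\Phi_\sigma$, let $A$ consist of all elements except the $J-1$ with the largest singleton values. This gives
\[
F_\sigma(x)\le nk\sinit/\sigma+2K^2Tk'\le nk\sinit/\sigma+\kappa/2 .
\]
So the exact algorithm accepts every scale $\sigma\ge32n\sinit/\eps$, and we let the implementation accept these too. Each round then has $O_\eps(\log N)$ candidate scales, and $O_\eps(n\log^2N)$ estimates are needed in total.

Run the exact algorithm and the implementation with the same random choices, and suppose that all estimates are accurate. By Lemma~\ref{lem:round}, applied along a line segment, the map $(x_r,w_r)\mapsto w_r\varphi_\theta(a_r)$ is $2$-Lipschitz in the $\ell_1$-norm for every $\theta$. The other operations in a round, including those at the end of an epoch, are a bounded number of sums, maxima and multiplications by at most $K$. So one round multiplies the $\ell_1$-distance between the states $(x,w,y,z,h)$ of the two runs by at most $K^2$, and the estimation errors add $O_\eps(n\delta)$. Each call to \textsc{FindScale} or \textsc{Sieve} starts afresh and has at most $L+2$ rounds, and $K^{L+2}=O_\eps(N)$. Therefore, as long as the two runs choose the same scales, their states are within $\delta'=O_\eps(N^3\delta)$ of each other.

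The scales and the index $I$ are determined by $O_\eps(\log^2N)$ possible comparisons. In the exact run, each one compares a variable that is uniform on an interval of length at least $\kappa\ge1$ with a number independent of it. Its outcome can change only if the two are within $\delta+\delta'$, which has probability $O(\delta+\delta')$. If no outcome changes, the sets $S(x)$ can be coupled to differ with probability at most $2\delta'$. The outputs thus differ with probability $O_\eps(\delta N^3\log^2N)$. This is at most $1/k$ when $\delta$ is a sufficiently small multiple of $1/(kN^4)$, and $N\le n+k$.

Finally, a change of $1/k$ in total variation costs at most $\OPT/k\le\eps\,\OPT$ in value. It moves each of the two output distributions in the definition of sensitivity by at most $2$ in earth mover's distance.
\end{proof}

\end{document}
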